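# Worst-case condition numbers of the least squares Gram–Schmidt preconditioner for the conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much harm Straubhaar's least squares Gram–Schmidt preconditioner can do to a symmetric positive definite matrix with condition number at most $\kappa$. For diagonal filling of width $p\geqslant2$, the preconditioned condition number is at most $30p^3\kappa^{7/2}$, whatever the order of the matrix. This bound is sharp up to an absolute constant when $\kappa$ is large enough in terms of $p$. In the same sense, the worst case is $\kappa^3$ for $p=1$, and $p^2\kappa^{7/3}$ for the banded factorized sparse approximate inverse. In contrast, the greedy "optimal filling", with $p\geqslant200$ indices added one at a time and tolerance at most $1/p$, can make the number of iterations proportional to the order, on band matrices with condition number below 2.

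*Keywords:* Conjugate gradient method; Approximate inverse; Least squares; Condition number; Worst-case analysis

*AMS Subject Classifications:* 65F08; 65F10; 65F35

## 1. Introduction

Let $A$ be a real symmetric positive definite (SPD) matrix of order $n$, and let $Z=(z_1,\dots,z_n)$ be unit upper triangular. Preconditioning $Ax=b$ with $Z$ means applying the conjugate gradient (CG) algorithm to the matrix
$$S=D^{-1/2}Z^\top AZD^{-1/2},\qquad D=\operatorname{diag}(\|z_1\|_A^2,\dots,\|z_n\|_A^2).$$
Here $(\cdot|\cdot)$ and $\|\cdot\|$ are Euclidean, and $\|y\|_A^2=(y|Ay)$. We write $y(j)$ for the components of $y$, and $P_k$ for the projection on the components of index at most $k$.

Given $\mathcal J_k\subset\{1,\dots,k-1\}$, let $V_k=\langle e_j\mid j\in\mathcal J_k\rangle$. The least squares (LS) method of Straubhaar [1] takes the vector $z_k\in e_k+V_k$ that minimizes the residual $\|P_{k-1}Az_k\|$. Equivalently,
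$$(P_{k-1}Ay\,|\,Az_k)=0\quad\text{for all }y\in V_k.\tag{1}$$
The factorized sparse approximate inverse (FSAI) of Kolotilina and Yeremin [2] is defined instead by
$$(y|Az_k)=0\quad\text{for all }y\in V_k.\tag{2}$$
*Diagonal filling* of width $p$ is the choice $\mathcal J_k=\{j\geqslant1\mid k-p\leqslant j<k\}$. *Optimal filling* is a greedy choice, adapted in [1] from [3] and recalled in section 4. The following estimate is known.

**THEOREM 1.1** [1, Corollary 5.2] *If every LS residual is at most $\varepsilon$ and $\delta=(n-1)\varepsilon/\lambda_{\min}(A)<1$, then $\kappa(S)\leqslant(1+\delta)/(1-\delta)$.*

This requires residuals of order $1/n$, which a fixed amount of filling does not usually give. Outside this range, more filling can hurt. In [1, tables 18 and 19], widening the diagonal filling from 1 to 50 raises $\kappa(S)$ from $5.64\cdot10^5$ to $3.45\cdot10^6$, which exceeds $\kappa(A)$. We therefore ask: *how large can $\kappa(S)$ be, given only $\kappa(A)$ and the amount of filling?*

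Multiplying $A$ by a positive scalar does not change $S$. For diagonal filling, we thus define
$$\Lambda_p(\kappa)=\sup\lambda_{\max}(S),\qquad\lambda_p(\kappa)=\inf\lambda_{\min}(S),\qquad K_p(\kappa)=\sup\kappa(S),$$
over the matrices of all orders with $I\leqslant A\leqslant\kappa I$. The answer is given by the following table. Up to absolute constants, its entries are upper bounds for all $\kappa\geqslant1$, and lower bounds for $\kappa\geqslant\kappa_0(p)$.

| Method | $\Lambda_p(\kappa)$ | $1/\lambda_p(\kappa)$ | $K_p(\kappa)$ |
|---|---|---|---|
| LS, $p\geqslant2$ | $p\kappa$ | $p^2\kappa^{5/2}$ | $p^3\kappa^{7/2}$ |
| LS, $p=1$ | $\kappa$ | $\kappa^2$ | $\kappa^3$ |
| FSAI, $p\geqslant1$ | $p\kappa$ | $p\kappa^{4/3}$ | $p^2\kappa^{7/3}$ |

Let us mention the closest earlier work. On a given pattern, FSAI minimizes Kaporin's trace-to-determinant ratio [4]; see [5] for recent developments. The bound on $\kappa(S)$ derived from that ratio is in general exponential in $n$. For Toeplitz matrices, the banded FSAI columns are orthogonal polynomials on the unit circle. Their maximum modulus, for fixed $\kappa$ and growing degree, is estimated by Denisov and Nazarov in [6].

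Our identity (5) is a quantitative, non-Toeplitz form of the Lyapunov argument by which least squares filters are shown to be stable, as in Mullis and Roberts [7]. We know of no earlier bound on $\kappa(S)$ for LS in terms of $p$ and $\kappa$ alone, and of no earlier determination of the exponents of $\kappa$ in the last column.

Section 2 proves the upper bounds and section 3 the lower bounds. Section 4 shows that no such bound exists for optimal filling, for the parameters specified there.

## 2. Upper bounds for diagonal filling

Let $\Phi$ denote the entry of the table in the column $1/\lambda_p(\kappa)$.

**THEOREM 2.1** *Let $I\leqslant A\leqslant\kappa I$ and use diagonal filling of width $p\geqslant1$. Then $\lambda_{\max}(S)\leqslant(p+1)\kappa$. Moreover, $\lambda_{\min}(S)\geqslant1/(15\Phi)$ for LS, and $\lambda_{\min}(S)\geqslant1/(34\Phi)$ for FSAI.*

For a sequence of vectors $f_0,\dots,f_n$, put $\dot f_k=f_k-f_{k-1}$, $[f]^2=\sum\|f_k\|^2$ and $[f]_A^2=\sum\|f_k\|_A^2$. We use three elementary facts.

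(a) For any inner product, if $\|f_0\|=\|f_n\|$, then $[\dot f]^2=-2\sum(f_{k-1}|\dot f_k)$. This follows by summing $\|f_k\|^2-\|f_{k-1}\|^2$.

(b) If $f_k=P_kf_k$ for all $k$, then $\sum\|(P_k-P_{k-p})f_k\|^2\leqslant p^2[\dot f]^2$. Indeed, each index $j$ occurs at most $p$ times on the left, and $f_k(j)$ is then a sum of at most $p$ increments.

(c) If $f_0=f_n=0$, then $\sum_kf_{k-1}(k)^2\leqslant[f][\dot f]$. This is a form of Agmon's inequality. To obtain it, sum
$$2\max_kf_k(j)^2\leqslant\sum_k|\dot f_k(j)|\,|f_k(j)+f_{k-1}(j)|$$
over $j$ and apply the Cauchy–Schwarz inequality.

*Proof of Theorem 2.1* For $x\in\mathbb R^n$, set
$$v=Zx,\qquad X^2=\sum_kx(k)^2\|z_k\|_A^2.\tag{3}$$
The extreme eigenvalues of $S$ are the extreme values of $\|v\|_A^2/X^2$. Each row of $Z$ has at most $p+1$ non-zero coefficients, so $\|v\|^2\leqslant(p+1)X^2$. This proves the first claim.

It remains to bound $X$ in terms of $\|v\|$. Let
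$$w_k=\sum_{j\leqslant k}x(j)z_j-P_kv=-P_k\sum_{j>k}x(j)z_j.$$
Then $w_0=w_n=0$, and the band structure gives $w_{k-1}\in V_k$. Also
$$\dot w_k=x(k)z_k-v(k)e_k,\qquad X\leqslant[\dot w]_A+\sqrt\kappa\,\|v\|.\tag{4}$$

*The LS method.* Put $g_k=P_kAw_k$ and $\Gamma=[\dot g]$. By (1) and (4),
$$(g_{k-1}|\dot g_k)=(g_{k-1}|A\dot w_k)=-v(k)\,(Ag_{k-1})(k).$$
Hence (a) gives
$$\Gamma^2=2\sum_kv(k)\,(Ag_{k-1})(k).\tag{5}$$
By (b), $[w]_A^2=\sum(w_k|g_k)\leqslant[w]\,p\Gamma$. Since $[w]\leqslant[w]_A$, it follows that $[w]_A\leqslant p\Gamma$, and therefore $[g]\leqslant p\sqrt\kappa\,\Gamma$. Applying (c) to $Ag$,
$$\sum_k(Ag_{k-1})(k)^2\leqslant\kappa^2[g]\,\Gamma\leqslant p\kappa^{5/2}\Gamma^2.$$
With (5), this yields $\Gamma\leqslant2\sqrt p\,\kappa^{5/4}\|v\|$.

When $p=1$, this can be improved. The vector $g_k$ is then a multiple of $a=P_kAe_k$. With $\theta=\|a\|^2/a(k)\leqslant\kappa$, we have $(g_k|a)=\theta g_k(k)=\theta\dot g_k(k)$. Thus
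$$(Ag_{k-1})(k)=(\dot g_k|\theta e_k-a),\qquad\|\theta e_k-a\|^2=\theta^2-\|a\|^2\leqslant\kappa^2,$$
and (5) gives $\Gamma\leqslant2\kappa\|v\|$.

In both cases $p\Gamma^2\leqslant4\Phi\|v\|^2$. By (a) for the $A$-inner product,
$$[\dot w]_A^2=-2\sum(w_{k-1}|\dot g_k)\leqslant2p\Gamma^2\leqslant8\Phi\|v\|^2.$$
Now (4) gives $X^2\leqslant(\sqrt8+1)^2\Phi\|v\|^2\leqslant15\Phi\|v\|^2$.

*The FSAI method.* From (2), (4) and (a),
$$[\dot w]_A^2=2\sum_kv(k)\,(Aw_{k-1})(k).\tag{6}$$
Extend $w$ by zero and split the positive integers into intervals $\mathcal B$ of length $m=\lceil p\kappa^{1/3}\rceil$. Let $\bar w$ be the mean of $w_{k-1}$ over $k\in\mathcal B$. Then
$$\sum_{k\in\mathcal B}\big(A(w_{k-1}-\bar w)\big)(k)^2\leqslant m\sum_{j\in\mathcal B}\|A\dot w_j\|^2\leqslant m\kappa\sum_{j\in\mathcal B}\|\dot w_j\|_A^2.$$
Each component is non-zero in at most $p$ of the vectors $w_k$, so
$$\|A\bar w\|^2\leqslant\kappa^2pm^{-2}\sum_{k\in\mathcal B}\|w_{k-1}\|^2.$$
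Summing over $\mathcal B$ and using $[w]\leqslant p[\dot w]_A$, which follows from (b), we obtain
$$\Big(\sum_k(Aw_{k-1})(k)^2\Big)^{1/2}\leqslant\Big(\sqrt{m\kappa}+\frac{\kappa p^{3/2}}m\Big)[\dot w]_A\leqslant(\sqrt2+1)\sqrt\Phi\,[\dot w]_A.$$
Equations (6) and (4) give $X^2\leqslant(3+2\sqrt2)^2\Phi\|v\|^2\leqslant34\Phi\|v\|^2$. ∎

## 3. Sharpness of the bounds

**THEOREM 3.1** *For LS and FSAI with diagonal filling of fixed width $p\geqslant1$, we have $\Lambda_p(\kappa)/\kappa\to p+1$ as $\kappa\to\infty$. There are an absolute constant $C$ and numbers $\kappa_0(p)$ such that*
$$\lambda_p(\kappa)\leqslant C/\Phi,\qquad K_p(\kappa)\geqslant p\kappa\,\Phi/C\qquad\text{for all }\kappa\geqslant\kappa_0(p).$$

The proof occupies this section. The letter $C$ denotes absolute constants. The symbols $O$ and $o$ refer to a parameter $N\to\infty$, with $p$ fixed.

### 3.1 *Reductions*

If the indices split into two classes that $A$ does not couple, each $z_k$ is computed within its own class. Direct sums therefore show that $K_p=\Lambda_p/\lambda_p$. Also $\lambda_p\leqslant\lambda_{p'}$ for $p\geqslant p'$: insert $p-p'$ uncoupled indices, with diagonal coefficient 1, after each group of $p'$ indices.

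**LEMMA 3.2** *Fix $p$ and $\kappa$. Consider a sequence of matrices $I\leqslant A\leqslant\kappa I$ with boundedly many non-zero coefficients per row, and a sequence of vectors $x$. Suppose that, in the notation (3), $\|v\|_\infty/\|v\|\to0$ and $\|v\|^2/X^2\to\rho$. Then $\lambda_p(\kappa)\leqslant\rho$ and $\Lambda_p(\kappa)\geqslant\kappa\rho$.*

*Proof* Let $e=v/\|v\|$, $\theta\in\{1,\kappa\}$ and
$$A'=(I-ee^\top)A(I-ee^\top)+\theta ee^\top.$$
Then $I\leqslant A'\leqslant\kappa I$. Since $\|e\|_\infty$ and $\|Ae\|_\infty$ tend to zero, so does $\max_j\|(A'-A)e_j\|$. The systems (1) and (2) have order at most $p$, bounded coefficients, and matrices bounded below by $I$. Hence $z_k'-z_k\to0$ and $\|z_k'\|_{A'}/\|z_k\|_A\to1$, uniformly in $k$.

Both factors are banded, so $\|Z'-Z\|\to0$. As $\|x\|\leqslant X$ and $A'v=\theta v$, the quotient $\|Z'x\|_{A'}^2/X'^2$ tends to $\theta\rho$. ∎

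For $N\geqslant2$ and $i\in\mathbb Z$, let $\psi_i(j)=\sqrt{2/N}\sin(\pi(j-i)/N)$ for $i\leqslant j\leqslant i+N$, and zero otherwise. These unit vectors satisfy $\|\psi_i\|_1\leqslant\sqrt N$ and $\|\psi_i-\psi_{i-1}\|=2\sin(\pi/(2N))$. Their Gram matrix $G$ is Toeplitz, vanishes for $|i-j|\geqslant N$, and satisfies
$$0\leqslant G\leqslant NI,\qquad1-\frac{5(i-j)^2}{N^2}\leqslant G_{ij}\leqslant1,\qquad\|G(e_i-e_{i-1})\|\leqslant\frac4{\sqrt N}.\tag{7}$$

### 3.2 *The largest eigenvalue and width one*

For a banded Toeplitz matrix, all but boundedly many columns of $Z$ are translates of one vector $z$. If $\sum_jz(j)\neq0$, then Lemma 3.2 applies, with $x=(1,\dots,1)^\top$ and $n\to\infty$, and gives
$$\rho=\Big(\sum_jz(j)\Big)^2\Big/\|z\|_A^2.$$

Let $\chi(j)=p$ if $p+1$ divides $j$, and $\chi(j)=-1$ otherwise. Take
$$A_{ij}=\delta_{ij}+N^{1/4}\chi(i-j)G_{ij}.$$
Since $\chi$ is a sum of characters, $A\geqslant I$. Let $y=e_{k-p}+\dots+e_k$. Any $p+1$ consecutive values of $\chi$ add up to zero, so (7) gives $\|Ay-y\|\to0$.

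Put $w=y-z_k\in V_k$. Either (1) or (2) implies $\|w\|_A^2\leqslant\|w\|\,\|Ay\|$. The section of order $p$ of $(\chi(i-j))$ is at least $I$, so $\|w\|_A^2\geqslant(1-o(1))N^{1/4}\|w\|^2$. Hence $\|w\|_A\to0$ and $\rho\to p+1$. For each fixed $N$, these matrices are admissible for all large $\kappa$. With Theorem 2.1, this proves $\Lambda_p(\kappa)/\kappa\to p+1$.

Now let $p=1$, so that $z_k=e_k-\alpha e_{k-1}$, and write $a_j=A_{k,k-j}$. For LS, take $A=I+G\leqslant(N+1)I$. By (7),
$$0<1-\alpha=\frac{a_0^2+\sum_{j\geqslant0}(a_j-a_{j+1})^2}{2\sum_{j\geqslant0}a_j^2}\leqslant\frac CN.$$
For FSAI, take $A=I+N^2G\leqslant(N^3+1)I$. Then $0<1-\alpha=1-a_1/a_0\leqslant6/N^2$. Since $\rho\leqslant(1-\alpha)^2$, both cases give $\lambda_1(\kappa)\leqslant C/\Phi$.

### 3.3 *A periodic family of vectors*

For $p\geqslant2$, we prescribe some columns of $Z$ and then construct a matrix that produces them. We first use the index set $\mathbb Z$, with $\mathcal J_k=\{k-p,\dots,k-1\}$. Let $p=4L+8$ with $L\geqslant1$, and put $\tau=1/L$. Set
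$$(\omega,\beta)=(\sqrt N,4)\ \text{ for LS},\qquad(\omega,\beta)=(1,\tau)\ \text{ for FSAI}.$$

Cut $\mathbb Z$ into cells of length $2L+4$. Cell $i$ consists, in this order, of indices $h_i$ and $m_i$, followed by $L+1$ pairs made of a *head* and a *tag*. Its heads are $k(i,0),\dots,k(i,L)$, and we write $o_i=k(i,0)$. The pairs $t=(i,l)$ are ordered lexicographically and numbered by consecutive integers. The index $j(t)=k(t+1)+1-p$ is a tag.

With $f_i=e_{o_i}+e_{m_{i-1}}$, define
$$\bar u_t=(1-l\tau)(e_{m_{i-1}}+\beta f_i)+l\tau e_{m_i},\qquad u_t=\bar u_t+\tau e_{j(t)}+\tau\,1_{\{l\geqslant1\}}e_{k(t)}.$$
These vectors have the following properties:

- $u_t\in V_{k(t+1)}$, its last non-zero component is at $k(t)$, and it vanishes at every $h_i$;
- $u_t$ is the only one of them that is non-zero at $j(t)$;
- $j(s)<k(t)-p$ for $s\leqslant t-2$.

Put $u_t^*(y)=y(j(t))/u_t(j(t))$ and $\Pi y=y-\sum_tu_t^*(y)u_t$. The operator $\Pi$ is banded, periodic and independent of $N$. The properties above give
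$$\Pi u_t=0,\qquad\Pi e_{h_i}=e_{h_i},\qquad V_{k(t)}\cap\ker\Pi=\langle u_{t-1}\rangle.\tag{8}$$
For the last equality, the tags exclude $u_s$ for $s\leqslant t-2$, and the heads exclude $s\geqslant t$.

For a vector $y$, put $y^m=(y(m_i)-y(o_{i+1}))_i$ and $y^h=(y(h_i))_i$. In particular,
$$u_t^m=(1-l\tau)e_{i-1}+l\tau e_i.\tag{9}$$
Define symmetric operators by
$$(y|M_0y)=N^2\|y^m+\omega y^h\|_G^2,\qquad M_1=M_0+\tau I+N^{3/2}\Pi^\top\Pi.$$

For FSAI, let $B=I$. For LS, let $H$ be $3I+G$ with its first subdiagonal and superdiagonal replaced by zero, so that $H\geqslant I+G$, and define
$$(y|By)=\|y^m\|_H^2+N\|y^h\|_G^2+\sum_{j\notin\{m_i\}}y(j)^2.$$
In the LS case,
$$I/3\leqslant B\leqslant CN^2I,\qquad M_0\leqslant2N^2B.\tag{10}$$
In both cases, let
$$Q_t(y,y')=(y|M_1y')+(P_{k(t)-1}By\,|\,By').$$

We also need a simpler version for $p=2$. There the cells are $(h_i,m_i)$, each with one head $k(i)=j(i)=m_i$. We take $u_i=e_{m_i}$, $y^m=(y(m_i))_i$ and $L=\tau=1$. The other definitions are unchanged, and (8) and (10) still hold.

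**LEMMA 3.3** *For $t$ in cell $i$ and $j\in\mathcal J_{k(t)}$,*
$$Q_t(e_j,\dot u_t)=O(\omega),\qquad Q_t(u_{t-1},\dot u_t)=O(1),\tag{11}$$
$$Q_t(e_j,e_{h_i})=O(N^2\omega^2),\qquad Q_t(u_{t-1},e_{h_i})=N^2\omega\,(1+o(1)).\tag{12}$$
*Summing over one cell,*
$$\tau^3/2\leqslant-\sum_tQ_t(u_{t-1},\dot u_t)\leqslant C\tau.\tag{13}$$

*Proof* By (7)–(9), $(e_j|M_1\dot u_t)$ is $O(\omega)$ when $j$ is an index of type $h$, and $O(1)$ otherwise. The operator $B$ does not couple the indices of type $h$ to the others. For the others, $\|Be_j\|_\infty=O(1)$. Moreover, $\|B\dot u_t\|_1=O(1)$, because (7) implies $\|G(e_i-e_{i-1})\|_1\leqslant C$. This proves (11).

Statement (12) follows from (7)–(9) and $\|Be_{h_i}\|=O(N\omega)$. Only $M_0$ contributes to its second formula.

Let $\gamma_t=P_{k(t+1)-1}Bu_t$. By periodicity and fact (a),
$$-2\sum_tQ_t(u_{t-1},\dot u_t)=\sum_t\Big(\|\dot u_t\|_{M_0}^2+\tau\|\dot u_t\|^2+\|\dot\gamma_t\|^2\Big).$$
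Since $\|\dot u_t\|\geqslant\tau$, the lower bound in (13) follows. For $p=2$, the upper bound follows from (11).

For $p=4L+8$, we have $\|\dot u_t\|_{M_0}^2\leqslant10\tau^2$ and $\sum_t\|\dot u_t\|^2\leqslant C$. It thus suffices to prove $\|\dot\gamma_t\|\leqslant C\tau$. For FSAI this is immediate, since $\gamma_t=u_t$ and $\beta=\tau$.

For LS, write
$$\dot\gamma_t=P_{k(t)-1}B\dot u_t+(P_{k(t+1)-1}-P_{k(t)-1})Bu_t.$$
The operator $B$ fixes $u_t-\bar u_t$, so we may replace $u$ by $\bar u$ at a cost of $C\tau$. We have $Bf_i=e_{o_i}$. The vector $Be_{m_i}$ has components $H_{i'i}$ at $m_{i'}$ and $-H_{i'i}$ at $o_{i'+1}$, and vanishes elsewhere.

For $l=0$, the first term is $4P_{o_i-1}Bf_i=0$. For $l\geqslant1$, its norm is at most $\tau\|B(e_{m_i}-e_{m_{i-1}}-4f_i)\|\leqslant C\tau$, by (7).

The second term can only have a component at $o_i$, when $l=0$, or at $m_{i+1}$, when $l=L$. These components are $4-H_{i-1,i-1}=0$ and $H_{i+1,i}=0$. ∎

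### 3.4 *Solving the normal equations*

**LEMMA 3.4** *For large $N$, there are periodic numbers $\nu_t$ and a symmetric banded periodic operator $M$, with $M_0+\tau I/2\leqslant M\leqslant M_0+N^2I$, such that the vectors $\zeta_t=\dot u_t+\nu_te_{h_i}$ ($t$ in cell $i$) satisfy*
$$(y|M\zeta_t)+(P_{k(t)-1}By\,|\,B\zeta_t)=0\quad\text{for all }y\in V_{k(t)}.\tag{14}$$
*The sum $\nu$ of the $\nu_t$ over a cell satisfies $0<\nu\leqslant C\tau/(N^2\omega)$.*

*Proof* We seek $M=M_1+\Pi^\top R+R^\top\Pi$, where $Ry=\sum_su_s^*(y)r_s$ and the vectors $r_s$ are to be chosen. Since $\Pi\zeta_t=\nu_te_{h_i}$ and $R\zeta_t=\dot r_t$, equation (14) reads
$$Q_t(y,\zeta_t)+\nu_t\,(Ry)(h_i)+(\Pi y|\dot r_t)=0.\tag{15}$$
For $y=u_{t-1}$, and for $y=e_h$ with $h\in\mathcal J_{k(t)}$ of type $h$, this becomes
$$\nu_t=-\frac{Q_t(u_{t-1},\dot u_t)}{Q_t(u_{t-1},e_{h_i})+r_{t-1}(h_i)},\qquad r_t(h)=r_{t-1}(h)-Q_t(e_h,\zeta_t).\tag{16}$$

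Set $r_t(h)=0$ whenever $h\notin\mathcal J_{k(t)}$. Going through cell $i$ with $h=h_i$, formulas (16) determine $\nu_t$ and $r_t(h_i)$ in turn. Once all the $\nu_t$ are known, the second formula determines the remaining $r_t(h)$. Each recursion has at most $p$ steps, so (11) and (12) give, by induction,
$$r_t(h)=O(\omega),\qquad\nu_t=-\frac{Q_t(u_{t-1},\dot u_t)+o(1)}{N^2\omega}.$$
In particular, the denominators in (16) do not vanish. The claim on $\nu$ follows from (13).

It remains to satisfy (15) on $V'=\{y\in V_{k(t)}\mid y^h=0\}$. The first two terms of (15) now define a known functional on $V'$. It has norm $O(\omega)$ and vanishes at $u_{t-1}$. By (8), it equals $-(\Pi y|c_t)$ for a unique $c_t\in\Pi V'$. As $\Pi$ does not depend on $N$, we have $\|c_t\|=O(\omega)$.

The vectors of $\Pi V'$ vanish at the indices of type $h$ and are supported within distance $2p$ of $k(t)$. For each index $j$ not of type $h$, define
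$$r_t(j)=r_{t-1}(j)+c_t(j)\ \text{ if }|k(t)-j|\leqslant2p,\qquad r_t(j)=0\ \text{ otherwise}.$$
Then (15) holds on all of $V_{k(t)}$. The operator $R$ is banded and periodic, with $\|R\|=O(\omega)=O(\sqrt N)$. The bounds on $M$ follow, for large $N$, from
$$2|(\Pi y|Ry)|\leqslant N^{3/2}\|\Pi y\|^2+N^{-3/2}\|Ry\|^2.\qquad∎$$

*End of the proof of Theorem 3.1* Let $M'$ and $B'$ be the sections of $M$ and $B$ on a long interval.

For FSAI, take $A=I+M'$. Then $I\leqslant A\leqslant CN^3I$, and away from the ends of the interval, (14) is exactly (2).

For LS, let $M'=U^\top U$ be the Cholesky factorization, in which $U$ is banded, and take
$$A=6\begin{pmatrix}20N^2I&U\\U^\top&B'\end{pmatrix}.$$
By (10), $M'\leqslant5N^2B'$. Hence $A$ lies between $1/2$ and $3/2$ times its block diagonal part, so $I\leqslant A\leqslant CN^2I$. For vectors supported in the second block, away from its ends, (14) is exactly (1).

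In both cases $\zeta_t$ is therefore a multiple of the column $z_{k(t)}$. Add these vectors over a growing number of consecutive cells, away from the ends. The increments $\dot u_t$ telescope, so the sum $v$ equals $\nu\sum_ie_{h_i}$ plus two boundary terms. Lemma 3.2 applies, with $N$ fixed and
$$\rho=\frac{\nu^2}{\sum_t\|\zeta_t\|_A^2}\leqslant\frac{\nu^2}{\sum_t\|\dot u_t\|^2},$$
the sums being over one cell. The last denominator is at least 1 for LS, and at least $\tau$ for FSAI. For all large $N$, we obtain
$$\lambda_p(CN^2)\leqslant\frac{C}{L^2N^5}\ \text{ for LS},\qquad\lambda_p(CN^3)\leqslant\frac C{LN^4}\ \text{ for FSAI}.$$

Choosing the largest $N$ allowed by $\kappa$ gives $\lambda_p(\kappa)\leqslant C/\Phi$ for $p=2$ and for $p=4L+8$. Monotonicity in $p$ gives the other widths. The bound on $K_p=\Lambda_p/\lambda_p$ follows. ∎

## 4. Optimal filling

We use the algorithm of [1, section 4.1] with one index added per step. Let $A_{k-1}$ be the leading submatrix of order $k-1$. Start with $\mathcal J_k=\emptyset$ and compute the LS residual $r=P_{k-1}Az_k$. Stop if $\|r\|\leqslant\varepsilon$ or $|\mathcal J_k|=p$. Otherwise add an index of largest weight
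$$\omega_j=\frac{(r|A_{k-1}e_j)^2}{\|A_{k-1}e_j\|^2}$$
and repeat. Fix any rule for breaking ties.

**THEOREM 4.1** *Let $p\geqslant200$ and $0\leqslant\varepsilon\leqslant1/p$. There is $c_p>0$ such that, for all large $n$, some SPD matrix $A$ of order $n$ has the following properties.*

(i) *$A$ has unit diagonal and half-bandwidth at most $3p^2$, and $\|A-I\|_2\leqslant4.4/\sqrt p$. In particular, $\kappa(A)<2$.*

(ii) *Optimal filling gives $\kappa(S)\geqslant e^{c_pn}$.*

(iii) *For some $b\neq0$ and $\hat x=A^{-1}b$, the preconditioned CG iterates from $x_0=0$ satisfy, in exact arithmetic, $\|x_j-\hat x\|_A\geqslant\frac12\|\hat x\|_A$ for all $j\leqslant c_pn$.*

*Proof* We first produce an exponentially small eigenvalue, and then add blocks that delay its detection by CG.

*The main block.* For every $x\geqslant25$ there is a prime between $x$ and $6x/5$ [8]. Choose a prime $q\in[p,6p/5]$. Let $\eta=2/p$, and let $\mathcal D=\{(t,t^2)\}\subset\mathbb Z_q^2$ be the classical Sidon parabola. Define
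$$F_{ij}=\eta\,\big(1_{\mathcal D}(i-j)-1/q\big),\qquad i,j\in\mathbb Z_q^2.$$
The non-zero eigenvalues of this convolution matrix are $\eta$ times quadratic Gauss sums, so $\|F\|_2=\eta\sqrt q$. Its absolute row and column sums are at most $2q\eta$.

Let $E$ be block tridiagonal with $\ell$ layers of size $q^2$, with zero diagonal blocks, $F$ above the diagonal and $F^\top$ below. Then $A=I+E$ satisfies (i).

Fix $k$ outside the first layer. Put $a=P_{k-1}Ae_k$ and $E'=A_{k-1}-I$. The vector $a$ is supported in the preceding layer. There it equals $\eta(1-1/q)$ on a set $\mathcal N$ of $q$ indices, and $-\eta/q$ elsewhere. Distinct translates of $\mathcal D$ meet in at most one point, and a translate of $\mathcal D$ meets a translate of $-\mathcal D$ in at most two. Therefore
$$\sum_{i\in\mathcal N}|E_{ji}|\leqslant3\eta\quad(j<k),\qquad\|E'a\|_\infty\leqslant5\eta^2.\tag{17}$$

Assume that the current set $\mathcal J_k$ is contained in $\mathcal N$. Write $z_k=e_k+y$ and
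$$c=A_{k-1}r=(y+a+E'^2y)+E'(2y+a).$$
The two summands are supported on layers of opposite parity. By (17),
$$\|E'y\|_\infty\leqslant3\eta\|y\|_\infty,\qquad\|E'^2y\|_\infty\leqslant12q\eta^2\|y\|_\infty\leqslant0.288\|y\|_\infty.$$
Since $c$ vanishes on $\mathcal J_k$, we get $\|y\|_\infty\leqslant1.405\eta$ and $\|E'^2y\|_\infty\leqslant0.405\eta$. Also $\|E'(2y+a)\|_\infty\leqslant14\eta^2\leqslant0.14\eta$. It follows that
$$y(j)\leqslant-0.59\eta\ \text{ on }\mathcal J_k,\qquad c(j)\geqslant0.59\eta\ \text{ on }\mathcal N\setminus\mathcal J_k,\qquad|c(j)|\leqslant0.41\eta\ \text{ off }\mathcal N.$$

As $1\leqslant\|A_{k-1}e_j\|^2\leqslant1.1$, the weights exceed $0.31\eta^2$ on $\mathcal N\setminus\mathcal J_k$ and are below $0.17\eta^2$ off $\mathcal N$. While $|\mathcal J_k|<p$, we also have $\|r\|^2\geqslant\max_j\omega_j>\varepsilon^2$. By induction, the algorithm selects exactly $p$ indices, all in $\mathcal N$.

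Thus $Z=I-Y$, where $Y$ has non-negative coefficients and maps each layer into the preceding one. Outside the first layer, its column sums are at least $0.59\eta p=1.18$. For $k$ in the last layer, the part of $x=Z^{-1}e_k=\sum_jY^je_k$ in the first layer has sum at least $1.18^{\ell-1}$. Using (3) and $A\geqslant I/2$, the smallest eigenvalue $\mu_*$ of $S$ satisfies
$$\mu_*\leqslant2q^2\,1.18^{-2(\ell-1)}.\tag{18}$$

*The auxiliary blocks.* Start from the identity of order $p+2$. Couple its last index symmetrically to the first $p$ indices with coefficient $\eta$, and to index $p+1$ with coefficient $\theta\in[0,\eta/2]$. This matrix satisfies (i), and the algorithm selects the first $p$ indices. Its preconditioned matrix has the eigenvalue $1+\theta/\sqrt{1-p\eta^2}$, which can be any number in $[1,1+1/p]$.

Given $m\geqslant1$, take the direct sum of the main block and of $m+1$ auxiliary blocks with eigenvalues $\mu_i=1+i/(mp)$, $0\leqslant i\leqslant m$.

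*The iterations.* Choose $b$ so that the initial error has squared energy norm $1/2$ along an eigenvector for $\mu_*$, and $1/(2m+2)$ along an eigenvector for each $\mu_i$. After $j\leqslant m$ steps, the CG error polynomial is $\phi(\mu)=1-\mu\,\sigma(\mu)$ with $\deg\sigma<m$.

The energy norm of the error does not increase, so $|\phi(\mu_i)|\leqslant\sqrt{2m+2}$. Lagrange interpolation at the equally spaced points $\mu_i$, with $0<\mu_*\leqslant1$, gives
$$|\sigma(\mu_*)|\leqslant(1+\sqrt{2m+2})\sum_{i=0}^m\frac{(2mp)^m}{i!\,(m-i)!}\leqslant(1+\sqrt{2m+2})(4ep)^m.$$
By (18), we can take $\ell=\ell_pm$, with $\ell_p$ depending only on $p$, so that $\mu_*$ times the right-hand side is at most $1/4$. Then $\phi(\mu_*)\geqslant3/4$, and the squared relative error is at least $9/32>1/4$. Also $\kappa(S)\geqslant1/\mu_*\geqslant e^m$.

The order of the matrix is at most a constant depending on $p$ times $m$. Adding an identity block gives every large $n$. ∎

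## 5. Variants and observations

Theorem 2.1 also holds for the block treatment of [1, section 6.1] with diagonal filling. Its proof compares $X$ with the Euclidean norm $\|v\|$ in both directions, and the squared inequalities can be added over the blocks.

The matrices of Theorem 4.1 have unit diagonal, so preliminary diagonal scaling does not help. On these matrices, CG reaches a fixed tolerance in a number of steps independent of $n$, either without preconditioning or with diagonal filling. Optimal filling can need a number proportional to $n$. A column-by-column greedy choice thus loses a stability property that the fixed band always has.

The lower bounds of section 3 concern large $\kappa$ for each $p$. They do not determine the growth in $p$ for fixed $\kappa$. The extremal LS matrices for $p\geqslant2$ do not have constant diagonal, so we do not claim that $7/2$ remains sharp after diagonal scaling. The $A$-filling of [1] is not treated here.
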